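# Sharp convergence theorems for the retracted iterates of equilibrium problems on the dual of a smooth, strictly convex and reflexive Banach space

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cho and Wan studied an anchored resolvent algorithm for equilibrium problems with a bifunction on the dual of a uniformly convex and uniformly smooth Banach space. They proved that the retractions of its iterates onto the solution set converge strongly. We determine how far this theorem can be improved, for each fixed admissible choice of parameters. In a smooth, strictly convex and reflexive space, the retracted iterates converge strongly for all solvable problems if and only if the space has the Kadec–Klee property. Their number of $\varepsilon$-jumps is bounded uniformly over bounded data if and only if the space is uniformly convex. In $\ell_p^d$, with $2<p<\infty$ and $3\le d<\infty$, they always have finite $p/2$-variation, and no smaller exponent works. All the counterexamples are convex minimization problems.

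**Mathematics Subject Classification:** 47H09; 47J25; 46B20; 65J15.

**Keywords:** equilibrium problem, sunny generalized nonexpansive retraction, Kadec–Klee property, uniform convexity, variation

## 1 Introduction

Let $E$ be a real smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$. Let $C\subset E$ be a nonempty set such that $J(C)$ is closed and convex, and let $f:J(C)\times J(C)\to\mathbb R$ satisfy the conditions (A1)–(A4) of Section 2. Takahashi and Zembayashi [1] posed the following form of the *equilibrium problem* of Blum and Oettli [2]: find $\bar x\in C$ such that
$$f(J\bar x,Jy)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $EP(f)$. If this set is nonempty, then there is a sunny generalized nonexpansive retraction $R$ of $E$ onto it (see [3,4]).

In [5], Chen, Cho and Wan considered the algorithm
$$\begin{cases}x_0\in C,\\ u_n\in C,\quad f(Ju_n,Jy)+\frac1{r_n}\langle u_n-x_n,Jy-Ju_n\rangle\ge0,\quad\forall y\in C,\\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)(\beta_nx_n+(1-\beta_n)u_n).\end{cases}\tag{1.2}$$
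We call the parameters $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ *admissible* if
$$\sum_{n=0}^\infty\alpha_n<\infty,\qquad\limsup_{n\to\infty}\beta_n<1,\qquad\liminf_{n\to\infty}r_n>0.$$
This covers every choice allowed in [5], as well as the proximal point algorithm with a constant step. Theorem 3.1 of [5] shows that, for a solvable problem, the *retracted iterates* $z_n=Rx_n$ converge strongly if $E$ is uniformly convex and uniformly smooth.

Güler [6] showed that the iterates themselves need not converge strongly, even in a Hilbert space. There the convergence of $\{z_n\}$, often called the shadow sequence, is classical (see [7, Proposition 5.7] and [8]). Kamimura et al. [9] proved an analogue for generalized projections in uniformly convex spaces. The Kadec–Klee property has replaced uniform convexity as a sufficient condition for hybrid projection methods [10], and Resmerita [11] related it to total convexity of powers of the norm. Avigad and Rute [12] used fluctuations and variation to measure convergence in the mean ergodic theorem, and Pischke [13] obtained quantitative results for generalized Fejér monotone sequences. We know of no earlier converse to the convergence theorems for $\{z_n\}$.

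In this paper, we prove the following for all admissible parameters and solvable problems.

1. The sequence $\{z_n\}$ always converges weakly. It always converges strongly exactly when $E$ has the Kadec–Klee property (Theorems 3.1 and 3.3).
2. Uniform convexity is exactly the condition for a bound on the number of $\varepsilon$-jumps of $\{z_n\}$ which is uniform over bounded data (Theorem 3.4).
3. In $\ell_p^d$, with $2<p<\infty$ and $3\le d<\infty$, the best variation exponent is $p/2$. In particular, $\{z_n\}$ can have infinite length in dimension three (Theorem 3.5).

The positive statements refine known arguments from [5,7,9]. The main work lies in the converses. They rest on Theorem 3.2, which constructs a convex function whose iterates visit prescribed small balls. Building an orbit in ever slower stages is familiar from Hilbert space counterexamples [6,14], and Euclidean curves were realized as convex gradient flows in [15]. Here the norm need not have a second derivative and the parameters are given in advance, so we aim each stage by an intermediate value argument. We end with an explicit example.

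## 2 Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive, and admissible parameters are fixed. Put $\gamma_n=(1-\alpha_n)(1-\beta_n)$. Then $\liminf\gamma_n>0$, and the last line of (1.2) reads
$$x_{n+1}=x_n+\alpha_n(x_0-x_n)+\gamma_n(u_n-x_n).\tag{2.1}$$
Let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. We use the following standard properties.

- (p1) $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is bijective, homogeneous, strictly monotone and norm-to-weak continuous.
- (p2) $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$, and $\phi(x,y)=0$ only if $x=y$. Moreover,
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle.$$
- (p3) If $\phi(x,y_n)\to0$, then $Jy_n\rightharpoonup Jx$. Indeed, each weak cluster point $v$ of $\{Jy_n\}$ satisfies $\phi(x,J^{-1}v)\le0$.

The conditions on $f$ are as follows, for all $v,v',v''\in J(C)$:

- (A1) $f(v,v)=0$;
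- (A2) $f(v,v')+f(v',v)\le0$;
- (A3) $\limsup_{t\downarrow0}f(v+t(v''-v),v')\le f(v,v')$;
- (A4) $f(v,\cdot)$ is convex and lower semicontinuous.

A *solvable problem* is a pair $(C,f)$ as above with $EP(f)\ne\emptyset$.

**Definition 2.1.** $E$ has the *Kadec–Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$.

**Definition 2.2.** A sequence $\{z_n\}$ *makes $N$ $\varepsilon$-jumps* if there are $n_0<\dots<n_N$ with $\|z_{n_{k+1}}-z_{n_k}\|\ge\varepsilon$ for $k<N$. For $s>0$, its *$s$-variation* is the supremum of $\sum_k\|z_{n_{k+1}}-z_{n_k}\|^s$ over all increasing sequences $\{n_k\}$.

**Lemma 2.1.** (see [1–4]) For each $x\in E$ and $r>0$, the inequality in (1.2), with $(x,r)$ in place of $(x_n,r_n)$, has a unique solution $T_rx\in C$. The set $J(EP(f))$ is closed and convex. For a solvable problem and $Q\in\{T_r,R\}$,
$$\langle x-Qx,J\bar x-JQx\rangle\le0,\qquad\phi(x,Qx)+\phi(Qx,\bar x)\le\phi(x,\bar x),\quad\forall\bar x\in EP(f).\tag{2.2}$$
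The first inequality characterizes $Rx$ among the points of $EP(f)$.

No uniform smoothness is needed here. The existence of $T_rx$ and the assertions about $R$ are recorded in this generality in [5, Lemmas 2.3, 2.7 and 2.8]. Uniqueness and (2.2) for $T_r$ follow by adding two defining inequalities and using (A2), (p1) and (p2). Closedness and convexity follow from Minty's identity $J(EP(f))=\{v\in J(C):f(v',v)\le0\ \forall v'\in J(C)\}$.

**Lemma 2.2.** (see [16–18])

(1) If $E$ is uniformly convex, then $\inf\{\phi(x,y):\|x\|,\|y\|\le M,\ \|x-y\|\ge\varepsilon\}>0$ for all $M,\varepsilon>0$.

(2) In $\ell_p$ and $\ell_p^d$, with $2\le p<\infty$, we have $\|Jx-Jy\|^2\le(p-1)\langle x-y,Jx-Jy\rangle$. On each bounded set, $\phi(x,y)\ge c\|x-y\|^p$ for some $c>0$.

**Lemma 2.3.** For $\bar x\in EP(f)$,
$$\phi(x_{n+1},\bar x)\le\alpha_n\phi(x_0,\bar x)+(1-\alpha_n)\phi(x_n,\bar x)-2\gamma_n\langle x_n-u_n,Ju_n-J\bar x\rangle.\tag{2.3}$$
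The last pairing is nonnegative, and so $\phi(z_n,\bar x)\le\phi(x_n,\bar x)\le\phi(x_0,\bar x)$.

**Proof.** Use the convexity of $\phi(\cdot,\bar x)$, the identity in (p2), and (2.2). □

For a continuous convex function $g$ on $E^*$, the bifunction $f_g(v,v')=g(v')-g(v)$ satisfies (A1)–(A4), and $J(EP(f_g))$ is the set of minimizers of $g$ on $J(C)$. If $C=E$, then $u=T_rx$ means $x-u\in r\partial g(Ju)$. In this case we write $x_n(g)$ and $u_n(g)$ for the iterates from a fixed $x_0$.

Given a unit vector $e$, put
$$Y=\{y:\langle y,Je\rangle=0\},\qquad\tau(x)=\langle e,Jx\rangle,\qquad H=\{v\in E^*:\langle e,v\rangle\le1\}.$$
Then $E=\mathbb Re\oplus Y$. The function $\tau$ is continuous and strictly increasing in the direction $e$. Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and $\psi'(t)=\min\{t_+,1\}$.

**Definition 2.3.** A function on $E^*$ is *elementary* if it is a finite sum
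$$g(v)=\sum_i\mu_i\psi(\langle d_i,v\rangle-c_i),\qquad\mu_i\ge0,\quad d_i\in E,\quad\langle d_i,Je\rangle<c_i.$$

**Lemma 2.4.** Let $g$ be elementary.

(1) $x_n(g)$ converges strongly to a point $L(g)$, and $g(JL(g))=0$.

(2) $T_rx$ is continuous in $(r,x)\in[0,\infty)\times E$, where $T_0=I$. If $g^j$ are differentiable convex functions and $\nabla g^j\to\nabla g$ uniformly, then $x_n(g^j)\to x_n(g)$ and $u_n(g^j)\to u_n(g)$ for each $n$.

(3) For fixed $d_i$ and $c_i$, the point $L(g)$ depends continuously on the coefficients $\mu_i$ as long as they are all positive.

**Proof.** (1) We have $x_n-u_n=r_n\nabla g(Ju_n)$. If the $i$th term contributes to this gradient, then $\langle d_i,Ju_n-Je\rangle>c_i-\langle d_i,Je\rangle>0$. Hence $\langle x_n-u_n,Ju_n-Je\rangle\ge c\|x_n-u_n\|$ for a constant $c>0$. By (2.3) with $\bar x=e$, we get $\sum\gamma_n\|x_n-u_n\|<\infty$. Thus $\{x_n\}$ converges by (2.1), $\{u_n\}$ has the same limit, and $\nabla g(Ju_n)\to0$. Since $\nabla g\circ J$ is continuous, $JL(g)$ minimizes $g$.

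(2) Suppose that $u^j+r^j\nabla g^j(Ju^j)=x^j$, where $r^j\to r$ and $x^j\to x$. The range of $\nabla g$ is relatively compact, and hence so is $\{u^j\}$. Each cluster point solves $u+r\nabla g(Ju)=x$, so $u^j\to T_rx$. The claim about the iterates follows by induction.

(3) Let the coefficients of $g^j$ tend to those of $g$, all being positive. These functions have the same minimizers. With $L=L(g)$, (2.3) gives
$$\phi(L(g^j),L)\le\phi(x_N(g^j),L)+\phi(x_0,L)\sum_{n\ge N}\alpha_n.$$
Letting $j\to\infty$ and then $N\to\infty$, we get $\phi(L(g^j),L)\to0$. All these points lie in the finite-dimensional span of $x_0$ and the $d_i$, so $L(g^j)\to L$. □

**Lemma 2.5.** (1) If $x=\rho e+y$ with $\rho\ge\frac12$ and $y\in Y$, then $|\tau(x)-\rho|\le2\langle y,Jx\rangle$.

(2) Let $\zeta\in Y$, $\kappa>0$ and $\|e+\zeta\|^2\le1+\kappa$. There is $\sigma\in(0,\frac14]$ such that every $x=\rho e+s\zeta$ with $\rho\in[\frac12,2]$ and $s\in[-\sigma,\frac14]$ satisfies
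$$|\langle\zeta,Jx\rangle|\le2\kappa,\qquad\phi(e,x/\rho)\le\kappa.$$

**Proof.** (1) Combine $\|x\|^2=\rho\tau(x)+\langle y,Jx\rangle$ with $\rho^2\le\|x\|^2\le\rho^2+2\langle y,Jx\rangle$.

(2) The function $\Phi(s)=\|e+s\zeta\|^2$ is convex and $C^1$, with $\Phi(0)=1$ and $\Phi'(0)=0$. Hence $0\le\Phi'\le2\kappa$ on $[0,\frac12]$, and $|\Phi'|\le2\kappa$ on $[-2\sigma,0]$ for small $\sigma$. Now use $\langle\zeta,Jx\rangle=\frac\rho2\Phi'(s/\rho)$ and $\phi(e,x/\rho)+\phi(x/\rho,e)=(s/\rho)\Phi'(s/\rho)$. □

## 3 Main results

We first record what holds without any further assumption on $E$. The estimate (3.1) comes from the argument of [5, Theorem 3.1].

**Theorem 3.1.** For a solvable problem, there is $\omega\in EP(f)$ such that $z_n\rightharpoonup\omega$ and $\|z_n\|\to\|\omega\|$. If $x_0$ and some solution have norm at most $M$, then, for every increasing sequence $\{n_k\}$,
$$\sum_k\phi(z_{n_{k+1}},z_{n_k})\le4M^2+16M^2\sum_n\alpha_n.\tag{3.1}$$

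**Proof.** Lemma 2.3 gives $\|z_n\|\le3M$, so $\phi(x_0,z_n)\le16M^2$. For $m>n$, (2.2) and (2.3) yield
$$\phi(x_m,z_m)+\phi(z_m,z_n)\le\phi(x_m,z_n)\le\phi(x_n,z_n)+16M^2\sum_{j=n}^{m-1}\alpha_j.$$
Thus $\phi(z_m,z_n)\le D_n-D_m$, where $D_n=\phi(x_n,z_n)+16M^2\sum_{j\ge n}\alpha_j$. This proves (3.1) and shows that $D_n$ decreases to a limit $D_\infty$.

Let $\omega$ be a weak cluster point of $\{z_n\}$. By weak lower semicontinuity, $\phi(\omega,z_n)\le D_n-D_\infty\to0$. Hence $\|z_n\|\to\|\omega\|$ and, by (p3), $Jz_n\rightharpoonup J\omega$. Therefore $\omega$ is unique and belongs to $EP(f)$. □

Next we describe the data for our construction. Let $\|e\|=1$, and let $\{y_k\}_{k\ge0}$ be a bounded sequence in $Y$ with $\eta_k=y_k-y_{k-1}\ne0$. Let $t_1\ge t_2\ge\dots>0$, put $h_k=4\sum_{j>k}t_j$, and assume $h_0\le1$. Define
$$w_k=(1+h_k)e+y_k,\qquad P_k(a,b)=w_{k-1}+a\eta_k-bt_ke,$$
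$$\Delta_k=\{P_k(a,b):0\le a\le b\le5\}.$$
The triangle $\Delta_k$ contains $w_{k-1}=P_k(0,0)$ and $w_k=P_k(1,4)$. On it, the $e$-coordinate is
$$\rho=1+h_k+(4-b)t_k\in[\tfrac12,2].$$

**Theorem 3.2.** Suppose that, for all $k\ge1$ and all $x=\rho e+y\in\Delta_k$ with $y\in Y$,
$$\langle y,Jx\rangle\le t_k/8,\qquad|\langle\eta_j,Jx\rangle|\le t_j^2/8\quad(1\le j\le k).\tag{3.2}$$
Let $\Lambda\ge1$, let $\delta_k>0$ for $k\ge0$, and let $U$ be an open set containing every $\Delta_k$. Then there is a Lipschitz, $C^1$, convex function $g$ on $E^*$ with the following properties for $x_0=w_0$.

(1) There are $n_1<n_2<\cdots$ with $\|x_{n_k}(g)-w_k\|<\delta_k$. Every $u_n(g)$ lies in $U$, and every $x_n(g)$ lies in the closed span of $e,y_0,y_1,\dots$.

(2) The set of minimizers of $g$ is $K=H\cap\bigcap_{k\ge1}H_k$, where the $H_k$ are closed half-spaces such that
$$v\in H,\quad\|v\|\le\Lambda,\quad|\langle\eta_k,v\rangle|\le t_k(h_k+t_k)\quad\Longrightarrow\quad v\in\operatorname{int}H_k.\tag{3.3}$$
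In particular, $Je\in K$.

**Proof.** *Step 1: sign conditions.* By Lemma 2.5(1), $|\tau(x)-\rho|\le t_k/4$ on $\Delta_k$. In particular, $\tau_k=\tau(w_k)$ satisfies $|\tau_k-1-h_k|\le t_{k+1}/4$, so $\tau_k$ decreases strictly to $1$.

We shall choose vectors $\tilde\eta_k$ with $\|\tilde\eta_k-\eta_k\|<\delta_{k-1}$ and set
$$d_k=e-\tilde\eta_k/t_k,\qquad c_k=1+h_k+\tfrac32t_k,\qquad H_k=\{v:\langle d_k,v\rangle\le c_k\}.$$
At stage $k$, say that $x$ is *at level* $b\in[0,5]$ if $\|x-P_k(a,b)\|\le5\delta_{k-1}$ for some $a\in[0,b]$.

Enlarge $\Lambda$ so that all the triangles lie in the ball of radius $\Lambda-1$. Decrease each $\delta_{k-1}$ so that $\Lambda\delta_{k-1}\le t_k^2/42$ and $\delta_{k-1}<\operatorname{dist}(\eta_k,\mathbb Re)$. Then (3.3) holds and $\tilde\eta_k\notin\mathbb Re$. By compactness of $\Delta_k$ and (p1), we may also arrange that every $x$ at level $b$ satisfies
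$$x\in U,\qquad|\tau(x)-\rho|<t_k/3,\qquad|\langle\eta_j,Jx\rangle|\le t_j^2/7\quad(j\le k),$$
where $\rho=1+h_k+(4-b)t_k$. Since $\frac13+\frac17+\frac1{42}=\frac12$, it follows that $|\langle d_j,Jx\rangle-\rho|<t_j/2$ for $j\le k$. Consequently, for $x$ at level $b$:

- (a) $\langle d_j,Jx\rangle<c_j$ for $j<k$.
- (b) $\langle d_k,Jx\rangle>c_k$ if $b\le2$, and $\langle d_k,Jx\rangle<c_k$ if $b\ge3$.
- (c) $\tau(x)<\tau_{k-1}$ if $b\ge\frac23$; $\ \tau(x)>\tau_k+t_k/3$ if $b\le3$; and $\tau(x)<\tau_k$ if $b=5$.

*Step 2: the induction.* Starting from $g_0=0$, we construct elementary functions
$$g_k(v)=g_{k-1}(v)+\varepsilon_k\big[\lambda_k\psi(\langle d_k,v\rangle-c_k)+(1-\lambda_k)\psi(\langle e,v\rangle-\tau_k)\big]\tag{3.4}$$
such that $\|L(g_k)-w_k\|<\delta_k$ and $u_n(g_k)\in U$ for all $n$. Here $\lambda_k\in(0,1)$, and $\varepsilon_k>0$ may be taken arbitrarily small once $d_k$ is known. Both requirements hold for $k=0$.

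Given $g_{k-1}$, put
$$\tilde w=L(g_{k-1}),\qquad\tilde\eta_k=\eta_k+w_{k-1}-\tilde w,\qquad X(a,b)=\tilde w+a\tilde\eta_k-bt_ke.$$
Then $X(1,4)=w_k$ and $X(a,b)-P_k(a,b)=(1-a)(\tilde w-w_{k-1})$. Hence $X(a,b)+q$ is at level $b$ whenever $0\le a\le b\le5$ and $\|q\|\le\delta_{k-1}$.

Choose $\pi\in E^*$ with $\langle\tilde\eta_k,\pi\rangle=1$ and $\langle e,\pi\rangle=0$, and choose $\theta\in(0,1)$ with $\theta t_k<\delta_k/2$. Take $\delta\in(0,\delta_{k-1}]$ so small that $\delta\|\pi\|<\frac13$, that $\delta'=\delta(1+\|\pi\|\|\tilde\eta_k\|)<\delta_k/2$, and that
$$\tau(w_k+q-\theta t_ke)<\tau_k<\tau(w_k+q+\theta t_ke)\quad\text{for }\|q\|\le\delta'.\tag{3.5}$$
By Lemma 2.3 with $\bar x=e$, the iterates of all elementary functions have a common bound. We may therefore fix $N$ such that $\|x_N(g_{k-1})-\tilde w\|<\delta/2$ and $\sum_{n\ge N}\alpha_n\|x_0-x_n(g)\|<\delta/2$ for every elementary $g$.

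For $\lambda\in[0,1]$, let $g^\lambda$ be the right side of (3.4) with $\lambda$ in place of $\lambda_k$. By Lemma 2.4(2), if $\varepsilon_k$ is small enough, then, for every $\lambda\in[0,1]$,
$$\|x_N(g^\lambda)-\tilde w\|<\delta/2,\qquad u_n(g^\lambda)\in U\quad(n<N).$$
Fix such an $\varepsilon_k$, and write $x_n,u_n$ for the iterates of $g^\lambda$. For $n\ge N$, the vectors
$$q_n=x_N-\tilde w+\sum_{N\le i<n}\alpha_i(x_0-x_i)$$
have norm less than $\delta$ and converge to some $q_\infty$.

*Step 3: the iterates stay near the triangle.* Let $\hat g$ be $g^\lambda$ without the terms involving $d_1,\dots,d_{k-1}$. Then $\nabla\hat g(Ju)=A(u)d_k+B(u)e$, where
$$A(u)=\varepsilon_k\lambda\psi'(\langle d_k,Ju\rangle-c_k),$$
$$B(u)=\varepsilon_k(1-\lambda)\psi'(\tau(u)-\tau_k)+\sum_{1\le j<k}\varepsilon_j(1-\lambda_j)\psi'(\tau(u)-\tau_j).$$
We claim that $x_n=X(a_n,b_n)+q_n$ with $0\le a_n\le b_n<5$ for all $n\ge N$. This holds for $n=N$ with $a_N=b_N=0$.

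Assume it for $n$, and let $u(r)$ be the resolvent of $\hat g$ at $x_n$ with step $r\ge0$. Then $u(r)=X(a(r),b(r))+q_n$, where
$$a(r)=a_n+\frac r{t_k}A(u(r)),\qquad b(r)=b_n+\frac r{t_k}(A+B)(u(r)).$$
These functions are continuous, and $0\le a(r)\le b(r)$. If $b(r)=5$, then $A(u(r))=B(u(r))=0$ by (b) and (c), which gives $b(r)=b_n<5$. Hence $b(r)<5$ for all $r$.

By (a), the omitted terms have zero gradient at $Ju(r)$. Thus $u_n=u(r_n)$ by uniqueness. This point is at level $b_n'=b(r_n)$, and so it lies in $U$. By (2.1), the claim holds for $n+1$ with
$$a_{n+1}=a_n+\frac{\gamma_nr_n}{t_k}A(u_n),\qquad b_{n+1}=b_n+\frac{\gamma_nr_n}{t_k}(A+B)(u_n)\le b_n'.$$
Both sequences are nondecreasing, and $L(g^\lambda)=X(a_\infty,b_\infty)+q_\infty$.

*Step 4: the choice of $\lambda$.* If $A(u_n)>0$, then $b_n'<3$ by (b), and so $B(u_n)\ge\varepsilon_k(1-\lambda)t_k/3$ by (c). Since $A\le\varepsilon_k\lambda$ and $b_\infty\le5$, we obtain
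$$a_\infty\le\frac{15\lambda}{(1-\lambda)t_k}\qquad(\lambda<1).$$

Now let $\lambda=1$. If $B(u_n)>0$, then $\tau(u_n)>\tau_{k-1}$, so $b_{n+1}\le b_n'<\frac23$. The difference $b_n-a_n$ changes only at such steps, and hence $b_\infty-a_\infty\le\frac23$. Since $g^1(JL(g^1))=0$, (b) gives $b_\infty>2$. Thus $a_n>\frac43$ for some finite $n$. By Lemma 2.4(2), this $a_n$ is continuous in $\lambda$, so $a_\infty>\frac43$ for all $\lambda$ near $1$.

The function $F(\lambda)=\langle L(g^\lambda)-\tilde w,\pi\rangle$ is continuous on $(0,1)$ by Lemma 2.4(3), and $|F(\lambda)-a_\infty|\le\delta\|\pi\|<\frac13$. Therefore $F(\lambda_k)=1$ for some $\lambda_k\in(0,1)$. For this value, $|a_\infty-1|\le\delta\|\pi\|$. Hence, for $N\le n\le\infty$ and all $b$,
$$X(a_\infty,b)+q_n=w_k+q+(4-b)t_ke\quad\text{with }\|q\|\le\delta'.\tag{3.6}$$

Since $\tau(L(g_k))\le\tau_k$, (3.5) and (3.6) give $b_\infty>4-\theta$. Suppose that $b_n\le4+\theta<b_{n+1}$ for some $n$. Then $b_i'>4+\theta$ for all $i\ge n$, so $A(u_i)=0$ for these $i$. Hence $u_n=X(a_\infty,b_n')+q_n$, and (3.5) gives $\tau(u_n)<\tau_k$. Thus $B(u_n)=0$ as well, and $b_{n+1}=b_n$, a contradiction.

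It follows that $|b_\infty-4|\le\theta$ and $\|L(g_k)-w_k\|\le\delta'+\theta t_k<\delta_k$. This completes the induction.

*Step 5: passage to the limit.* After constructing $g_k$, choose $n_k>n_{k-1}$, where $n_0=0$, with $\|x_{n_k}(g_k)-w_k\|<\delta_k$. By Lemma 2.4(2), there is $\kappa_k>0$ such that this inequality, and the inclusions $u_n\in U$ for $n\le n_k$, hold for every differentiable convex function whose gradient is uniformly within $\kappa_k$ of $\nabla g_k$. At each stage $j$, require
$$\varepsilon_j(1+\|d_j\|)\le2^{-j}\min\{1,\kappa_1,\dots,\kappa_{j-1}\}.$$
All the terms in (3.4) vanish at $Je$, and their gradients are uniformly summable. So $g=\lim g_k$ is nonnegative, convex, Lipschitz and $C^1$. Its zero set is $K$, because $\tau_k\downarrow1$. By induction, every $d_k$ lies in the closed span of $e,y_0,y_1,\dots$, and hence so do the iterates. This proves (1) and (2). □

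**Theorem 3.3.** For a smooth, strictly convex and reflexive space $E$ and fixed admissible parameters, the following statements are equivalent.

(1) $E$ has the Kadec–Klee property.

(2) $\{z_n\}$ converges strongly for every solvable problem and every $x_0\in C$.

(3) $\{z_n\}$ converges strongly for every $x_0$ whenever $C=E$ and $f=f_g$, where $g$ is a Lipschitz, $C^1$, convex function that has a minimizer.

**Proof.** Theorem 3.1 gives (1)⇒(2), and (2)⇒(3) is clear.

Suppose that (1) fails. Then there are a unit vector $e$ and $e_i\rightharpoonup e$ with $\|e_i\|\to1$ and $\inf\|e_i-e\|>0$. After finitely many terms are discarded, the vectors $\zeta_i=e_i/\langle e_i,Je\rangle-e$ lie in $Y$, are weakly null and are bounded away from zero. Moreover,
$$0<\kappa_i:=\|e+\zeta_i\|^2-1\to0.$$
By the Bessaga–Pełczyński principle [19], a weakly null sequence bounded away from zero has a basic subsequence. Pass to one and extend its coefficient functionals. We obtain a bounded sequence $\{\zeta_i^*\}\subset E^*$ which is biorthogonal to $\{\zeta_i\}$ and vanishes at $e$. Let $\sigma_i$ be given by Lemma 2.5(2), and put
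$$Q_i=\{\rho e+s\zeta_i:\tfrac12\le\rho\le2,\ -\sigma_i\le s\le\tfrac14\}.$$

We define $\{y_k\}$ and $\{t_k\}$ in consecutive finite blocks, starting from $y_0=0$. For block $i\ge1$, choose $0<\bar t_i\le2^{-i}/40$, no larger than any $t_k$ already defined. Then select a later term of our sequence, relabelled $\zeta_i$, so far out that $\kappa_i\le\bar t_i^{\,2}/4$ and
$$|\langle\zeta_j,Jx\rangle|\le\bar t_j^{\,2}/2\qquad(x\in Q_i,\ j\le i).\tag{3.7}$$
For $j=i$, this follows from the first estimate in Lemma 2.5(2). For $j<i$, it follows from the second estimate, (p3) and $\langle\zeta_j,Je\rangle=0$.

Put $s_l=\frac1{20}(\frac45)^{l-1}$, and choose $m\ge1$ with $4s_m\le\sigma_i$. Block $i$ has steps $l=0,\dots,m$, in which $y_k$ moves through
$$0,\ s_1\zeta_i,\ s_2\zeta_i,\ \dots,\ s_m\zeta_i,\ 0.$$
At step $l$ we take $t_k=(\frac9{10})^l\bar t_i$. Then $\{t_k\}$ is nonincreasing and $h_0\le1$.

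On the triangle of step $l$, the coefficient of $\zeta_i$ ranges over $[0,\frac14]$ if $l=0$, over $[0,s_l]$ if $0<l<m$, and over $[-4s_m,s_m]$ if $l=m$. Thus $\Delta_k\subset Q_i$. This coefficient, and the coefficient of $\zeta_i$ in $\eta_k$, have absolute value at most
$$\tfrac14(\tfrac45)^l\le t_k^2/(4\bar t_i^{\,2}).\tag{3.8}$$
Hence (3.7) implies (3.2). Apply Theorem 3.2 with $U=E$, $\delta_k=t_k^2/120$ for $k\ge1$, and $\Lambda=2+\sup\|\zeta_i^*\|$.

Let $k$ be the first step of block $i$. Write $x=x_{n_k}$, $z=Rx$ and $v=Jz$, so that
$$x=(1+h_k)e+\zeta_i/20+q,\qquad\|q\|<\delta_k.$$
Since $\phi(z,e)\le\phi(x_0,e)=h_0^2\le1$, we have $\|v\|\le2$. Expanding $\phi(x,z)\le\phi(x,e)$ and using $v\in H$, we get
$$2\langle e+\zeta_i/20,v\rangle\ge\|v\|^2+1-6\delta_k\ge2\|v\|-6\delta_k.$$
On the other hand, $\langle e,v\rangle\le\|v\|$ and $\langle e+\zeta_i,v\rangle\le\|v\|+\kappa_i$. Subtraction yields
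$$|\langle\zeta_i,v\rangle|\le2\kappa_i+60\delta_k\le\bar t_i^{\,2}.$$
By (3.8) and (3.3), $v\in\operatorname{int}H_j$ for each of the finitely many steps $j$ of block $i$.

The points $v^\pm=Je\pm\zeta_i^*$ belong to $H$. For each step $j$ outside block $i$, they annihilate $\eta_j$ and so belong to $H_j$. Therefore $v+\epsilon(v^\pm-v)\in K$ for small $\epsilon>0$. Now (2.2) gives $\langle x-z,v^\pm-v\rangle\le0$. With (p2), this yields
$$|\langle x-z,\zeta_i^*\rangle|\le\langle x-z,Jz-Je\rangle\le\tfrac12\phi(x,e).$$

As $i\to\infty$, both $\|x\|$ and $\langle x,Je\rangle$ tend to $1$, so $\phi(x,e)\to0$. It follows that
$$\phi(z,e)\to0,\qquad\langle z-e,\zeta_i^*\rangle\to\tfrac1{20}.$$
The first relation shows that $e$ is the only possible strong limit of $\{z_n\}$, and the second excludes it. Thus (3) fails. □

**Remark 3.1.** Uniform convexity cannot be weakened to strict convexity in [5, Theorem 3.1], even for norms arbitrarily close to a Hilbert norm. For $\theta>0$, let $|\cdot|$ be the norm on $\mathbb R\times\ell_2$ whose dual norm is $(t^2+\|y\|_2^2)^{1/2}+\theta\|y\|_2$. The dual norm is uniformly convex, and $|(1,y)|=1$ for $\|y\|_2\le\theta$. The formula
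$$\|(t,y)\|^2=|(t,y)|^2+\theta\Big(t^2+\sum_i2^{-i}y_i^2\Big)$$
therefore defines a uniformly smooth and strictly convex norm. If $\{e_i\}$ is the usual basis, then $(1,\theta e_i)\rightharpoonup(1,0)$ with convergence of norms. So the Kadec–Klee property fails.

**Theorem 3.4.** For a smooth, strictly convex and reflexive space $E$ and fixed admissible parameters, the following statements are equivalent.

(1) $E$ is uniformly convex.

(2) For all $M,\varepsilon>0$, there is $N$ such that $\{z_n\}$ makes at most $N$ $\varepsilon$-jumps in every problem for which $x_0$ and some solution have norm at most $M$.

**Proof.** The implication (1)⇒(2) follows from (3.1) and Lemma 2.2(1).

If (1) fails, then there are $\varepsilon_0>0$ and unit vectors $x,y$ with $\|x-y\|\ge\varepsilon_0$ and $\|x+y\|$ arbitrarily close to $2$. Put
$$e=\frac{x+y}{\|x+y\|},\qquad\zeta'=\frac{x-y}{\|x+y\|},\qquad\zeta=\zeta'-\langle\zeta',Je\rangle e.$$
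We have $1+|\langle\zeta',Je\rangle|\le\|e\pm\zeta'\|=2/\|x+y\|$. So, for any $\kappa>0$, we can arrange that
$$\zeta\in Y,\qquad\varepsilon_0/3\le\|\zeta\|\le2,\qquad\|e\pm\zeta\|^2\le1+\kappa.$$

Given $N$, choose $\vartheta\in(0,1)$ with $\vartheta^{N+1}\ge\frac12$. Put $t_k=\bar t\,\vartheta^{(k-1)/2}$, with $\bar t$ so small that $h_0\le\frac12$. Take $e,\zeta$ as above for $\kappa=\bar t^{\,2}/4$, and let $y_k=(-\vartheta)^k\zeta/40$. Lemma 2.5(2), applied to $\pm\zeta$, gives
$$|\langle\zeta,J(\rho e+s\zeta)\rangle|\le\bar t^{\,2}/2\qquad(\tfrac12\le\rho\le2,\ |s|\le\tfrac14).\tag{3.9}$$
The coefficient of $\zeta$, both on $\Delta_k$ and in $\eta_k$, has absolute value at most $\vartheta^{k-1}/4$. Hence (3.2) holds.

Apply Theorem 3.2 with $\Lambda=3$ and $U=E$. If the $\delta_k$ are small enough, then, for $1\le k\le N+1$,
$$x_{n_k}=\rho_ke+s_k\zeta,\qquad1\le\rho_k\le2,\qquad\tfrac1{100}\le(-1)^ks_k\le\tfrac1{20},\qquad\tau(x_{n_k})>1.$$
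Since $\tau(\frac12e+s_k\zeta)\le\|\frac12e+s_k\zeta\|<1$, there is $\rho_k'\in(\frac12,\rho_k)$ such that $z=\rho_k'e+s_k\zeta$ satisfies $\tau(z)=1$. By (3.9) and (3.3), $Jz\in K$. Moreover, $\langle x_{n_k}-z,v-Jz\rangle\le0$ for all $v\in H$. Hence $z=z_{n_k}$.

The projection onto $Y$ along $e$ has norm at most $2$. Therefore $\|z_{n_{k+1}}-z_{n_k}\|\ge\varepsilon_0/300$ for $1\le k\le N$. Since $\|x_0\|\le2$, $e$ is a solution and $N$ is arbitrary, (2) fails. □

**Theorem 3.5.** Let $E=\ell_p^d$, where $2<p<\infty$ and $3\le d<\infty$, and fix admissible parameters.

(1) For every solvable problem and every $x_0\in C$, the sequence $\{z_n\}$ has finite $p/2$-variation.

(2) There are a solvable problem $(C,f_g)$, with $g$ Lipschitz, $C^1$ and convex, and a point $x_0\in C$ such that $\{z_n\}$ has infinite $s$-variation for every $s<p/2$. In particular, $\sum\|z_{n+1}-z_n\|=\infty$.

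**Proof.** (1) We begin with the classical interior-point argument for Fejér sequences [7, Proposition 5.10]. Let $S=J(EP(f))$, let $V$ be the span of $S-S$, and put
$$|x|_V=\sup\{\langle x,v\rangle:v\in V,\ \|v\|\le1\}.$$
Choose $J\bar x\in S$ and $\varrho>0$ such that $J\bar x+v\in S$ whenever $v\in V$ and $\|v\|\le\varrho$. Apply (2.3) to the solutions $J^{-1}(J\bar x+v)$ and take the supremum over $v$. For some constant $c_1$, this gives
$$2\varrho|x_{n+1}-x_n|_V\le\phi(x_n,\bar x)-\phi(x_{n+1},\bar x)+c_1\alpha_n.$$
Thus $\sum|x_{n+1}-x_n|_V<\infty$.

For $z=Rx$ and $z'=Rx'$, put $\Gamma=\langle z-z',Jz-Jz'\rangle$. By (2.2) and Lemma 2.2(2),
$$\Gamma\le\langle x-x',Jz-Jz'\rangle\le|x-x'|_V\sqrt{(p-1)\Gamma}.$$
Since $\phi(z,z')\le2\Gamma$, we obtain, on bounded sets,
$$\|Rx-Rx'\|^{p/2}\le c_2|x-x'|_V.\tag{3.10}$$
This proves (1).

(2) Let $e=2^{-1/p}(e_1+e_2)$ and $\zeta=2^{-1/p}(e_1-e_2)$, where $\{e_i\}$ is the usual basis. Take
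$$t_k=\frac1{4(k+9)\log^2(k+9)}.$$
Then $h_0\le1$, $t_{k+1}\ge t_k/2$, $h_k\ge2t_k$ and $h_k\ge1/\log(k+10)$. For a small $c>0$, put $a_k=ct_kh_k$. Let $y_k=a_k\zeta$ for odd $k$ and $y_k=0$ for even $k$.

We have $\|\eta_k\|\le6ct_kh_k$. Since $J$ is $(p-1)$-Lipschitz and $\langle\zeta,Je\rangle=0$, every $x=\rho e+y\in\Delta_k$ satisfies
$$\|y\|\le30ct_k,\qquad|\langle\zeta,Jx\rangle|\le30(p-1)ct_k.$$
Fix $c\le\frac1{12}$ so small that (3.2) holds and $|\langle\zeta,Jx\rangle|\le t_k/2$ on $\Delta_k$.

Let $\nu=2-2/p>1$ and
$$D=\{v:|\langle\zeta,v\rangle|^\nu\le\langle e+e_3,v\rangle-1\},\qquad C=J^{-1}(D).$$
The set $D$ is closed and convex and contains $Je$. Let $U\subset C$ be the open set of points $x$ for which $Jx$ satisfies this inequality strictly. On $\Delta_k$, we have $\langle e_3,Jx\rangle=0$ and $\tau(x)-1\ge h_k-\frac54t_k\ge\frac34t_k$. Hence $\Delta_k\subset U$.

Let $R'$ be the sunny generalized nonexpansive retraction onto $J^{-1}(D\cap H)$. It is continuous by (3.10). Choose $\delta_k$ so that $\|x-w_k\|<\delta_k$ implies $\|R'x-R'w_k\|\le2^{-k}$, and apply Theorem 3.2 with $\Lambda=2$.

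The point $x_0$ and all the $u_n(g)$ lie in $C$. By uniqueness, the iterates for $(C,f_g)$ are therefore the $x_n(g)$. For this problem, $J(EP(f_g))=D\cap K$. By (3.3), $K$ and $H$ coincide within the ball of radius $2$. Also, $\phi(R'x_n,e)\le\phi(x_0,e)\le1$ gives $\|R'x_n\|\le2$. Hence $z_n=R'x_n$.

For even $k$, (2.2) gives $R'w_k=e$. For odd $k$, let $z=R'w_k$ and $\xi=\langle\zeta,Jz\rangle$. Then $z\to e$ as $k\to\infty$. The vector $w_k-z$ is normal to $D\cap H$ at $Jz$, and both constraints hold strictly at $(0,0,2,0,\dots,0)$. So there are multipliers $\mu,\mu'\ge0$ with
$$w_k-z=\mu\big(\nu|\xi|^{\nu-1}\operatorname{sgn}(\xi)\,\zeta-e-e_3\big)+\mu'e.$$
Thus $z=\rho e+a\zeta+\mu e_3$ for some $\rho$ and $a$, and
$$a_k\le|a|+\nu\mu|\xi|^{\nu-1}.$$

Since $Jz\in D\cap H$, we have $|\xi|^\nu\le\langle e_3,Jz\rangle=\|z\|^{2-p}\mu^{p-1}$, and so $|\xi|=O(\mu^{p/2})$. For $z$ near $e$,
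$$\xi=\tfrac12\|z\|^{2-p}\big((\rho+a)^{p-1}-(\rho-a)^{p-1}\big),$$
so $|a|=O(|\xi|)$. Finally, $1+(\nu-1)p/2=p/2$. Together, these estimates give $a_k=O(\mu^{p/2})$.

Since $\|z-e\|\ge\mu$, there is $c_3>0$ such that, for all large odd $k$,
$$\|z_{n_{k+1}}-z_{n_k}\|\ge c_3\,(k\log^3k)^{-2/p}.$$
The sum of the $s$th powers diverges for every $s<p/2$. □

## 4 Numerical test

In this section, we compute the retracted iterates exactly in an example which shows that Theorem 3.5(1) needs finite dimension.

**Example 4.1.** Let $C=E=\ell_p$, with $2<p<\infty$, and take $\alpha_n=0$, $\beta_n=\frac12$ and $r_n=1$. Put $a_k=(k\log^2(k+1))^{-1/p}$ and
$$g(v)=\sum_{k\ge1}4^{-k}a_k\big((v_{2k-1}+v_{2k})_+ +(v_{2k})_+\big).$$
Let the $k$th pair of coordinates of $x_0$ be $a_k(0,2)$.

The subdifferential of $g$ at $Ju$ is determined by the signs of $(Ju)_{2k-1}+(Ju)_{2k}$ and $(Ju)_{2k}$. So is the normal cone to the set of minimizers. These signs are those of $u_{2k-1}+u_{2k}$ and $u_{2k}$.

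Hence the $k$th pair of $x_n$ is $a_k$ times the Euclidean iterate for $4^{-k}((s+t)_+ +t_+)$ starting at $(0,2)$. The $k$th pair of $z_n$ is $a_k$ times the Euclidean projection of that iterate onto $\{s+t\le0,\ t\le0\}$. All these planar points have norm at most $2$, so the assembled vectors lie in $\ell_p$. Table 1 lists the first values for $k=1$.

**Table 1** First pair of coordinates, divided by $a_1$

| $n$ | $x_n$ | $u_n$ | $z_n$ |
|---|---|---|---|
| 0 | $(0,\,2)$ | $(-1/4,\,3/2)$ | $(0,\,0)$ |
| 1 | $(-1/8,\,7/4)$ | $(-3/8,\,5/4)$ | $(-1/8,\,0)$ |
| 2 | $(-1/4,\,3/2)$ | $(-1/2,\,1)$ | $(-1/4,\,0)$ |
| 3 | $(-3/8,\,5/4)$ | $(-5/8,\,3/4)$ | $(-3/8,\,0)$ |
| 4 | $(-1/2,\,1)$ | $(-5/8,\,5/8)$ | $(-1/2,\,0)$ |

In general, induction shows that for $n\le4^k$ the planar iterate is $(0,2)-\frac n2\,4^{-k}(1,2)$, and its projection is $(-\frac n2\,4^{-k},0)$. Therefore
$$\|z_{4^k}-z_{4^{k-1}}\|\ge\tfrac38a_k,$$
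and the $s$-variation is infinite for every $s<p$. By (3.1) and Lemma 2.2(2), the $p$-variation is finite for every solvable problem in $\ell_p$. For these parameters, the best exponent is thus $p$ in $\ell_p$, whereas it is $p/2$ in every $\ell_p^d$ with $d\ge3$.
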